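\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hT}{\hat{T}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}
\title{Exact Uniform Rates for Distributional Index Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distributional index model is fitted by estimating an index and then applying isotonic distributional regression to the fitted index values. When both steps use the same data, the available bound on the uniform error has order $(\log n/n)^{1/6}$. We determine the exact worst-case rate. If the index estimator has uniform error $\eps_n$ and its sublevel sets have VC dimension $p_n\le\infty$, this rate is
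\[
(\log n/n)^{1/3}+\eps_n+\min\{\eps_n^{1/2},(p_n\eps_n/n)^{1/4}\},
\]
and no other method for the second step achieves a faster one. In particular, the exponent $1/6$ improves to $1/3$ for parametric indices and to $1/4$ for unrestricted ones. When the first term dominates, we also find the exact worst-case constant, which is the same as with a known index.
\end{abstract}

\section{Introduction}
Probabilistic forecasts are often built by fitting a point prediction first and then learning the distribution of the outcome given that prediction. Isotonic distributional regression \citep[IDR;][]{MD,HZG} suits the second step, since it needs no tuning and assumes only that larger predictions go with stochastically larger outcomes. \citet{HKZ} formalized this approach as the distributional index model (DIM), in which the point prediction is called the index.

For a known index and Lipschitz continuous conditional distribution functions (CDFs), the uniform error of IDR is of order $\rho_n=(\log n/n)^{1/3}$ \citep[Theorem 3.3]{MD}. An estimated index is harder to analyze, because the order in which IDR arranges the observations then depends on their responses. Theorem 5.1 of \citet{HKZ} gives the rate $(\log n/n)^{1/6}$ for index estimators with error $(\log n/n)^{1/2}$, and the same article recovers $\rho_n$ by splitting the sample. \citet{BHL} suspected that the exponent $1/6$ is suboptimal. Extending work of \citet{BDJ} on the conditional mean, they obtained the rate $n^{-1/3}$ for a joint least squares estimator with a linear index, but in a weighted $L_2$ norm. The recent treatment of censored responses by \citet[Appendix C.6]{Bladt} again uses sample splitting.

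We determine the uniform error of the original estimator, without splitting. It depends on the accuracy $\eps_n$ of the index estimator and on the Vapnik--Chervonenkis (VC) dimension $p_n$ of its sublevel sets through
\begin{equation}\label{eq:rate}
r_n=\rho_n+\eps_n+\omega_n,\qquad \omega_n=\min\Big\{\eps_n^{1/2},\Big(\frac{p_n\eps_n}{n}\Big)^{1/4}\Big\}.
\end{equation}
The term $\omega_n$ is the price of using the responses twice. To see where it comes from, note that only about $n\eps_n$ observations can cross a given threshold when the true index is replaced by the estimate. Choosing among them with $p_n$ degrees of freedom changes a normalized cumulative sum of residuals by about $\omega_n^2$. IDR is the slope of the concave majorant of a cumulative sum, and this slope reacts with the square root of the change.

Section \ref{sec:upper} gives the upper bound $r_n$, with an explicit constant in front of $\rho_n$, and shows that cross-fitting removes $\omega_n$. Section \ref{sec:lower} shows that the constant is attained and that, for all sequences $\eps_n\to0$ and $p_n$, no replacement for IDR improves on $r_n$. Section \ref{sec:simult} deduces a uniform rate for the estimator of \citet{BHL}.

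Several ingredients have precedents. That both the accuracy and the complexity of a first stage matter is known from empirical processes with estimated functions \citep{VW07} and from kernel regression on generated covariates \citep{MRS}. Our constant is the worst-case value of the one found by \citet{DKL} for a single smooth, strictly monotone curve with observed covariates. We reach it by another route, using one-sided triangular weights as in \citet{D03} and a likelihood ratio argument of the kind used by \citet{DS}.

\section{Distributional index models}
Let $X$ take values in a space $\mathcal X$ and let $Y$ be real-valued. The pair follows a DIM with index $\theta\colon\mathcal X\to\R$ if
\begin{equation}\label{eq:model}
\PP(Y\le y\mid X)=F_{\theta(X)}(y),\qquad y\in\R,
\end{equation}
for CDFs $(F_u)_{u\in\R}$ such that $u\mapsto F_u(y)$ is non-increasing for each $y$. We consider only real-valued indices, and we do not require a parametric form for $\theta$.

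\section{Estimation}
\subsection{Isotonic distributional regression}
Given data $(X_i,Y_i)_{i=1}^n$, the first stage computes an index estimator $\hat\theta_n$ and the values $\vartheta_i=\hat\theta_n(X_i)$. For each $y$, the second stage fits a non-increasing function of $\vartheta_i$ to the indicators $\one\{Y_i\le y\}$ by least squares. At $u\in\{\vartheta_1,\dots,\vartheta_n\}$ the solution is
\begin{equation}\label{eq:minmax}
\hat F_{n;u}(y)=\min_{a\le u}\max_{b\ge u}\frac{\#\{i:a\le\vartheta_i\le b,\ Y_i\le y\}}{\#\{i:a\le\vartheta_i\le b\}};
\end{equation}
see \citet[Section 2.1]{MD}. For other $u$ we allow any extension that is non-increasing in $u$. The fitted values depend on the $\vartheta_i$ only through their order.

\subsection{Extension: Cross-fitting}\label{sec:cross}
Divide $\{1,\dots,n\}$ into a fixed number of non-random folds. For $i$ in fold $k$, put $\vartheta_i=\hat\theta_n^{(k)}(X_i)$, where $\hat\theta_n^{(k)}$ is computed without that fold. Then fit a single IDR to all $n$ pairs $(\vartheta_i,Y_i)$, and use any one of the $\hat\theta_n^{(k)}$ as $\hat\theta_n$ for prediction. This device is standard in semiparametric estimation \citep{DML}, and \citet{vdL} use it for isotonic calibration.

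\section{Convergence rates}
\subsection{Two stage estimation}\label{sec:upper}
The distribution of the data may change with $n$, while $L$, $C_1$, $C_2$ and $I$ below are fixed. All suprema are assumed to be measurable.
\begin{itemize}
\item[(A1)] The pairs $(X_i,Y_i)$, $i=1,\dots,n$, are independent copies of a pair satisfying \eqref{eq:model}.
\item[(A2)] For each $y$, the map $u\mapsto F_u(y)$ is Lipschitz with constant $L>0$.
\item[(A3)] The index $\theta(X)$ has a Lebesgue density that is at most $C_2$ everywhere and at least $C_1>0$ on an interval $I$ of positive length.
\item[(A4)] For some strictly increasing functions $g_n$ and positive numbers $\eps_n\to0$, the event $B_n=\{\sup_x|g_n(\hat\theta_n(x))-\theta(x)|\le\eps_n\}$ has probability tending to one.
\item[(A5)] The sets $\{x:\hat\theta_n(x)\le t\}$, $t\in\R$, always belong to a non-random class $\mathcal C_n$ of VC dimension at most $p_n\in[1,\infty]$.
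\end{itemize}
Recall \eqref{eq:rate}, put $C_*=(L/(2C_1))^{1/3}$, and define
\[
\Delta_n(\delta)=\sup\big\{|\hat F_{n;\hat\theta_n(x)}(y)-F_{\theta(x)}(y)|:\ y\in\R,\ [\theta(x)-\delta,\theta(x)+\delta]\subseteq I\big\}.
\]

\begin{thm}[Uniform error of the DIM]\label{thm:upper}\leavevmode
\begin{itemize}
\item[(a)] Assume (A1)--(A5) and $\delta_n/r_n\to\infty$. For every $\eta>0$ there is $C=C(\eta,L,C_1,C_2)$ such that
\[
\lim_{n\to\infty}\PP\big(\Delta_n(\delta_n)>(1+\eta)C_*\rho_n+C(\eps_n+\omega_n)\big)=0.
\]
\item[(b)] With cross-fitting, assume (A1)--(A3) and let every $\hat\theta_n^{(k)}$ satisfy (A4) with the same $g_n$. Then the conclusion of (a) holds with $\omega_n$ replaced by zero and $C$ depending also on the number of folds.
\item[(c)] Assume (A1), (A2), (A4) and (A5) with $p_n<\infty$. In place of (A3), assume only that $\PP(\theta(X)\in J)\ge C_1|J|$ for intervals $J\subseteq I$ of length $|J|$. Put $\delta_n=(p_n\log n/n)^{1/3}+2\eps_n$. Then $\PP(\Delta_n(\delta_n)>C\delta_n)\to0$ for some $C=C(L,C_1)$.
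\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:upper}. Assumption (A5) is void for $p_n=\infty$. If $\hat\theta_n$ lies in a given vector space of dimension $d$, as for generalized linear models, regression splines and linear quantile regression, it holds with $p_n=d+1$ \citep[Section 2.6]{VW}.

\citet{HKZ} take $\eps_n=C_0(\log n/n)^{1/2}$ and $\delta_n=(\log n/n)^{1/6}$. Part (a) applies to these choices and replaces their rate $(\log n/n)^{1/6}$ by
\[
r_n\asymp\begin{cases}
(\log n/n)^{1/3}, & p_n\le n^{1/6}(\log n)^{5/6},\\
p_n^{1/4}(\log n)^{1/8}n^{-3/8}, & n^{1/6}(\log n)^{5/6}\le p_n\le(n\log n)^{1/2},\\
(\log n/n)^{1/4}, & (n\log n)^{1/2}\le p_n\le\infty.
\end{cases}
\]
Much less accurate estimators are also covered. Since $\omega_n^4\le(p_n/\log n)\rho_n^3\eps_n$, the error is at most $(C_*+o_P(1))\rho_n$ whenever $p_n=O(\log n)$ and $\eps_n=o(\rho_n)$. With cross-fitting, $\eps_n=o(\rho_n)$ alone suffices.

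\citet{HKZ} state the upper density bound on $I$. This agrees with (A3) when $\theta(X)\in I$ almost surely, which is the case handled by the counting argument in their Lemma A.2. For unrestricted estimators, some condition outside $I$ is needed even for consistency. For example, let $X$ have no atoms, let $\theta(X)$ have density $1/2$ on $I=[0,1]$ and mass $1/2$ at $2$, and let $Y\in\{0,1\}$ be a fair coin independent of $X$. Let $\hat\theta_n=\theta$, except that $\hat\theta_n(X_i)=2+\eps_nY_i$ when $\theta(X_i)=2$. The ratio in \eqref{eq:minmax} for $y=0$ and $b=2$ converges uniformly in $a\in I$ to $(2-a)/(3-2a)\ge2/3$, whereas $F_u(0)=1/2$. By part (c), indices of fixed dimension attain the rate $\rho_n+\eps_n$ with no upper density bound at all.

\subsection{Lower bounds}\label{sec:lower}
Binary responses suffice for all lower bounds. After a translation, fix $a_0>0$ with $[-2a_0,2a_0]\subseteq I$ and $La_0\le1/4$. Let $X=(T,W)$, where $T$ is uniform on an interval of length $1/C_1$ containing $I$, and $W$ is independent of $T$ and uniform on $(-1,1]$. Put $\theta(u,w)=u$. The \emph{binary model} $q$ has $Y\in\{0,1\}$ and $F_u(0)=q(u)$. It satisfies (A1)--(A3) if $q\colon\R\to[0,1]$ is non-increasing and $L$-Lipschitz. Write $[u]_a=\max\{-a,\min\{u,a\}\}$.

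\begin{thm}[Exact constant]\label{thm:const}
In the binary model $q(u)=1/2-L[u]_{a_0}$, let $\hat\theta_n$ be any estimator satisfying (A4) and (A5) with $\eps_n+\omega_n=o(\rho_n)$. If $\delta_n\to0$ and $\delta_n/\rho_n\to\infty$, then $\Delta_n(\delta_n)/\rho_n\to C_*$ in probability.
\end{thm}

This includes $\hat\theta_n=\theta$, so in this regime estimating the index does not change the worst-case error to first order.

To compare IDR with other methods, call a \emph{second stage} any function $\Psi\colon\R\to\R$ computed measurably from the pairs $(\hat\theta_n(X_i),Y_i)_{i=1}^n$. It need not be monotone, and the rule producing it may use knowledge of $L$, $\eps_n$, $p_n$ and the algorithm of the first stage.

\begin{thm}[Optimality of IDR]\label{thm:lower}
There is $c=c(L,C_1)>0$ with the following property. For all positive $\eps_n\to0$ and all $p_n\in[1,\infty]$, there are index estimators $\hat\theta_n$ and finite sets $\mathcal Q_n$ of binary models, satisfying (A1)--(A5), such that
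\[
\liminf_{n\to\infty}\ \inf_\Psi\ \max_{q\in\mathcal Q_n}\PP_q\Big(\sup_{|\theta(x)|\le a_0}|\Psi(\hat\theta_n(x))-F_{\theta(x)}(0)|\ge c\,r_n\Big)\ge\frac12.
\]
\end{thm}

Thus all three rates displayed in Section \ref{sec:upper} are sharp, and IDR attains the optimal rate without knowing $\eps_n$ or $p_n$. The terms $\rho_n$ and $\eps_n$ in Theorem \ref{thm:lower} already arise with non-random $\hat\theta_n$. For IDR, the term $\omega_n$ arises with a linear index in one continuous and one categorical covariate.

\begin{prop}[Linear indices]\label{prop:linear}
There are $A,c>0$, depending on $L$ and $C_1$, such that the following holds if $\omega_n\ge A\max(\rho_n,\eps_n)$. For some binary model and some estimator $\hat\theta_n$ in a non-random vector space of dimension less than $p_n$, (A1)--(A5) hold and $\PP(\Delta_n(a_0)\ge c\,\omega_n)\to1$.
\end{prop}

These three results are proved in Appendix \ref{app:lower}.

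\subsection{Simultaneous estimation}\label{sec:simult}
Theorem \ref{thm:upper} allows any dependence of $\hat\theta_n$ on the data. It therefore covers estimators that minimize a loss jointly in the index and the CDFs, provided the CDFs are the IDR for the selected index. Let $\mathcal X\subset\R^d$ be bounded and $\theta(x)=\alpha_0^\top x$, assume (A1)--(A3), and suppose that $\|\hat\alpha_n-\alpha_0\|=O_P(n^{-1/3})$. \citet[Theorem 3(i)]{BHL} prove the last property for their least squares estimator under their Assumptions 1--5. Taking $p_n=d+1$ and $\eps_n=n^{-1/3}(\log n)^{1/6}$ gives
\[
\Delta_n(\delta_n)\le(C_*+o_P(1))\rho_n\qquad\text{whenever }\delta_n/\rho_n\to\infty.
\]
This bound holds for all thresholds $y$, including those that receive no weight in the loss.

\section{Discussion}
The worst-case cost of reusing the data in a DIM is the term $\omega_n$. For indices of fixed dimension it does not affect the rate, so sample splitting is unnecessary. For flexible indices it can dominate. It then cannot be avoided by changing the second stage, but cross-fitting removes it.

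The estimators in our lower bounds are designed to overfit, and a particular method such as least squares may behave better. Theorem \ref{thm:lower} concerns the full class described by (A5). For vector spaces of growing dimension we have shown that $r_n$ is the exact rate of IDR, but not that every other second stage is equally slow. Likewise, $C_*$ is the exact constant of IDR and is not claimed to be the minimax constant. Indices with values in a partially ordered space are not covered by our arguments.

\appendix
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
We mostly omit the subscript $n$, so that $\rho^3=\log n/n$. As only the order of the fitted index values matters, we write $\hat\theta$ for $g_n\circ\hat\theta_n$. Let $T_i=\theta(X_i)$ and $\hT_i=\hat\theta(X_i)$, with empirical measures $P_n$ and $\hat P_n$, and let $P$ be the law of $T_1$. On $B_n$,
\begin{equation}\label{eq:shrink}
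\hat P_n(t,b]\ge P_n(t+\eps,b-\eps]\qquad\text{for all }t<b.
\end{equation}
Put $\xi_i(y)=\one\{Y_i\le y\}-F_{T_i}(y)$ and
\[
S(t,y)=\frac1n\sum_{T_i\le t}\xi_i(y),\qquad \hat S(t,y)=\frac1n\sum_{\hT_i\le t}\xi_i(y),\qquad D=\sup_{t,y}|\hat S(t,y)-S(t,y)|.
\]
``With high probability'' means with probability tending to one. The letter $C$ denotes constants depending at most on $L,C_1,C_2$, and inequalities are meant for large $n$.

The first two lemmas are standard.

\begin{lem}\label{lem:conc}
Let $Y_1,\dots,Y_N$ be independent with CDFs $G_1,\dots,G_N$, let $\beta\in\R^N$, and let $\mathcal H$ be a class of subsets of $\{1,\dots,N\}$ with VC dimension at most $p\in[1,\infty)$. Put
\[
U=\sup_{H\in\mathcal H,\,y\in\R}\Big|\sum_{i\in H}\beta_i\big(\one\{Y_i\le y\}-G_i(y)\big)\Big|.
\]
For a universal constant $K$ and all $z>0$, we have $\PP\big(U>\|\beta\|_2(K\sqrt p+\sqrt{z/2})\big)\le e^{-z}$.
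\end{lem}
\begin{proof}
Assume $\|\beta\|_2=1$, and let $Q$ put mass $\beta_i^2$ on $i$. For $\tau\le1$, the $\tau$-covering number of $\mathcal H$ in $L_2(Q)$ is at most $(K_0/\tau)^{2p}$ with $K_0$ universal \citep{Haussler}. Given the $Y_i$, the sets $\{i:Y_i\le y\}$ are nested, so their intersections with members of $\mathcal H$ have covering number at most $(2K_0/\tau)^{2p+2}$. Symmetrization and Dudley's entropy bound \citep[Sections 2.2--2.3]{VW} give $\EE U\le K\sqrt p$. Changing $Y_i$ changes $U$ by at most $|\beta_i|$, so $\PP(U>\EE U+t)\le e^{-2t^2}$ by the bounded differences inequality \citep{McD}.
\end{proof}

\begin{lem}\label{lem:int}
Under (A1), with high probability, all intervals $J$ and all $y$ satisfy
\begin{align}
|P_n(J)-P(J)|&\le C\big(\sqrt{P(J)\rho^3}+\rho^3\big),\label{eq:count}\\
\Big|\frac1n\sum_{T_i\in J}\xi_i(y)\Big|&\le2\sqrt{P_n(J)\rho^3}.\label{eq:noise}
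\end{align}
\end{lem}
\begin{proof}
By the quantile transformation, it suffices to prove \eqref{eq:count} for the uniform law on $[0,1]$. Bernstein's inequality and a union bound give it for intervals with endpoints in $\{0,1/n,\dots,1\}$. Any other interval lies between two such intervals, possibly empty, whose lengths differ by at most $2/n$. For \eqref{eq:noise}, condition on the covariates and apply Lemma \ref{lem:conc} with $p=1$ and $z=3\log n$ to each of the at most $n^2$ nonempty sets $\{i:T_i\in J\}$.
\end{proof}

The next lemma is the only step in part (a) where the dependence of $\hat\theta$ on the responses matters.

\begin{lem}\label{lem:D}
Under (A1), (A3) and (A5),
\[
\PP\big(B_n\cap\{D>C(\omega^2+\sqrt{\eps\rho^3}+\rho^3)\}\big)\to0.
\]
With cross-fitting the same holds without (A5) and without $\omega^2$, where $B_n$ refers to all folds and $C$ depends on their number.
\end{lem}
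\begin{proof}
Let $H_t=\{i:t-\eps<T_i\le t+\eps\}$ and $N=\max_t\#H_t$. By \eqref{eq:count}, $N\le C(n\eps+\log n)$ with high probability. On $B_n$, the indicators of $\hT_i\le t$ and $T_i\le t$ agree for $i\notin H_t$. Hence
\[
n(\hat S-S)(t,y)=\sum_{i\in H_t,\ \hT_i\le t}\xi_i(y)-\sum_{t-\eps<T_i\le t}\xi_i(y).
\]
The second sum is at most $2\sqrt{N\log n}$ in absolute value by \eqref{eq:noise}.

For the first sum, condition on the covariates. There are at most $2n+1$ distinct sets $H_t$, because each $i$ enters and leaves once as $t$ grows. On each of them, apply Lemma \ref{lem:conc} with $z=2\log n$ to the subsets cut out by $\mathcal C_n$. The sum is also trivially bounded by $N$, which covers $p=\infty$. So with high probability, on $B_n$,
\[
nD\le\min\{N,K\sqrt{Np}\}+3\sqrt{N\log n}.
\]
The minimum is at most $C\min\{n\eps,\sqrt{n\eps p}\}=Cn\omega^2$ if $n\eps\ge\log n$, and at most $C\log n$ otherwise. This proves the first claim.

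With cross-fitting, split the first sum by folds. For a given fold, condition on all covariates and on the responses outside it. Its $\hT_i$ are then fixed and its responses are independent. The sets $\{i\text{ in the fold}:\hT_i\le t\}$ are nested, so Lemma \ref{lem:conc} applies with $p=1$ and bounds the contribution of the fold by $C\sqrt{N\log n}$.
\end{proof}

To obtain the constant $C_*$ we use the weights $\psi_b(s)=(s-b+h)\one\{b-h<s\le b\}$ for a width $h>0$. They satisfy
\begin{equation}\label{eq:layer}
\psi_b(s)=\int_{b-h}^b\one\{t<s\le b\}\diff t,\qquad \psi_b(s)^2=\int_{b-h}^b2(t-b+h)\one\{t<s\le b\}\diff t.
\end{equation}
Let $V_b=\EE\psi_b(T_1)^2$ and $R_b(y)=n^{-1}\sum_i\psi_b(T_i)\xi_i(y)$. If $[b-h,b]\subseteq I$, then $V_b\ge C_1h^3/3$.

\begin{lem}\label{lem:R}
Assume (A1), (A3), $h\to0$ and $\liminf h/\rho>0$. With high probability, uniformly in $y$ and in $b$ with $[b-h,b]\subseteq I$,
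\[
\frac1n\sum_i\psi_b(T_i)^2=(1+o(1))V_b,\qquad |R_b(y)|\le(1+o(1))\sqrt{V_b\rho^3/6}.
\]
\end{lem}
\begin{proof}
By \eqref{eq:count}, $|P_n(J)-P(J)|=o(h)$ uniformly over intervals of length at most $h$. With \eqref{eq:layer} this gives the first claim.

Take a grid of admissible values of $b$ with mesh at most $\tau=h/\log n$ and with $N\le n^{1/3+o(1)}$ points. Condition on the covariates and apply Lemma \ref{lem:conc} at each grid point, with $\beta_i=\psi_b(T_i)$, a single set $H=\{1,\dots,n\}$ and $z=\log N+\log\log n$. Since $K+\sqrt{z/2}\le(1+o(1))\sqrt{(\log n)/6}$, the second claim holds on the grid.

If $|b-b'|\le\tau$, then $|V_b-V_{b'}|\le Ch^2\tau=o(h^3)$. Moreover, $R_b(y)=\int_0^h\{S(b,y)-S(b-s,y)\}\diff s$, so Lemma \ref{lem:int} gives $|R_b(y)-R_{b'}(y)|\le Ch\sqrt{\tau\rho^3}=o(\sqrt{h^3\rho^3})$. This extends the claim to all admissible $b$.
\end{proof}

We also need two familiar properties of monotone least squares.

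\begin{lem}\label{lem:iso}
Fix $y,v\in\R$ and let $Z_i=\one\{Y_i\le y\}$.
\begin{itemize}
\item[(i)] If some $\hT_i\le v$, there is $b\ge v$ with $\sum_{t<\hT_i\le b}(Z_i-\hat F_v(y))\ge0$ for all $t<b$.
\item[(ii)] If some $\hT_i\in(v,b]$ and $\sum_{t<\hT_i\le b}(Z_i-c)\ge0$ for all $t\le v$, then $\hat F_v(y)\ge c$.
\end{itemize}
\end{lem}
\begin{proof}
(i) Let $b'$ be the largest $\hT_i$ whose fitted value is at least $\hat F_v(y)$. Lowering all fitted values on $(t,b']$ by a small common amount preserves monotonicity. Optimality therefore gives $\sum_{t<\hT_i\le b'}(Z_i-\hat F_{\hT_i}(y))\ge0$. Every fitted value in this sum is at least $\hat F_v(y)$, and no $\hT_i$ lies in $(b',v]$. So $b=\max(b',v)$ works.

(ii) Apply \eqref{eq:minmax} at the smallest $\hT_i>v$ and use monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(a) and (b)]
For (b), read $\omega=0$ throughout. Put
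\[
h=(1+\eta)C_*\rho/L+A(\eps+\omega),
\]
with $A\ge1$ to be chosen. We work on the intersection of $B_n$ with the events of Lemmas \ref{lem:int}--\ref{lem:R}, and all $o(1)$ terms below are uniform in $x$, $y$ and $b$. Since $\eps/h\le1/A$, $\omega/h\le1/A$ and $\rho/h\le C$,
\begin{equation}\label{eq:Dh}
D/h^2\le CA^{-1/2}+o(1).
\end{equation}
It suffices to show that $\Delta_n(\delta_n)\le Lh+2L\eps$.

Let $u=\theta(x)$ with $[u-\delta_n,u+\delta_n]\subseteq I$, let $v=\hat\theta(x)$, and suppose that $c:=\hat F_v(y)\ge F_u(y)+Lh+2L\eps$. By (A2),
\begin{equation}\label{eq:resid}
Z_i-c\le\xi_i(y)+F_{\hT_i}(y)-F_v(y)-Lh.
\end{equation}
By \eqref{eq:count}, some $T_i$ lies in $[u-\delta_n,u-2\eps]$, and then $\hT_i\le v$. Lemma \ref{lem:iso}(i) yields $b\ge v$ with
\begin{equation}\label{eq:kkt}
\sum_{t<\hT_i\le b}(Z_i-c)\ge0\qquad\text{for all }t<b.
\end{equation}

\emph{Case 1: $b\in I$.} Then $[b-h,b]\subseteq I$. For $\hT_i\in(b-h,b]$ we have $F_{\hT_i}(y)-F_v(y)\le F_{\hT_i}(y)-F_b(y)\le L(b-\hT_i)$, so \eqref{eq:resid} gives $Z_i-c\le\xi_i(y)-L\psi_b(\hT_i)$. Integrating \eqref{eq:kkt} over $t\in(b-h,b)$ and using \eqref{eq:layer}, we obtain
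\begin{equation}\label{eq:basic}
\frac Ln\sum_i\psi_b(\hT_i)^2\le\int_{b-h}^b\{\hat S(b,y)-\hat S(t,y)\}\diff t\le R_b(y)+2hD.
\end{equation}
By \eqref{eq:shrink} and \eqref{eq:count}, $\hat P_n(t,b]\ge P(t,b]-2C_2\eps-o(h)$ for these $t$. By \eqref{eq:layer}, the left side of \eqref{eq:basic} is thus at least $L(V_b-2C_2\eps h^2-o(h^3))$. Divide by $LV_b\ge LC_1h^3/3$ and use Lemma \ref{lem:R} and \eqref{eq:Dh}. This gives
\[
1\le\Big(\frac{\rho^3}{2C_1L^2h^3}\Big)^{1/2}+CA^{-1/2}+o(1)\le(1+\eta)^{-3/2}+CA^{-1/2}+o(1),
\]
which is false for a sufficiently large $A=A(\eta,L,C_1,C_2)$.

\emph{Case 2: $b\notin I$.} Then $b>u+\delta_n$, so $m:=P(v,b]\ge C_1(\delta_n-\eps)$ and $m/h\to\infty$. By \eqref{eq:shrink}, \eqref{eq:count} and (A3), $\hat P_n(v,b]\ge m/2$ and $P_n(v,b]\le2m$. For $\hT_i>v$, \eqref{eq:resid} gives $Z_i-c\le\xi_i(y)-Lh$. Taking $t=v$ in \eqref{eq:kkt} and using \eqref{eq:noise},
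\[
Lhm/2\le\hat S(b,y)-\hat S(v,y)\le2D+2\sqrt{2m\rho^3}=o(hm),
\]
again a contradiction.

Deviations in the other direction are excluded by the same argument after reflecting the index axis and replacing $Z_i$ by $1-Z_i$. Indeed, $D$ also bounds the difference of the left limits of $\hat S$ and $S$ in $t$, Lemma \ref{lem:int} covers all intervals, and the proof of Lemma \ref{lem:R} applies to the reflected weights.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}(c)]
Condition on the covariates. By Sauer's lemma, $\mathcal C_n$ cuts out at most $(n+1)^p$ subsets of the sample. For an interval $J$, the set $H=\{i:\hT_i\in J\}$ is a difference of two of them. Applying Lemma \ref{lem:conc} to each difference with $z=3p\log(n+1)$ shows that, with high probability, $|\sum_{i\in H}\xi_i(y)|\le C\sqrt{\#H\,p\log n}$ for all such $H$ and all $y$.

Let $h=(p\log n/n)^{1/3}$, and take $u$, $v$ and $b$ as in the previous proof. For $t=u-h-3\eps$, the set $H=\{i:t<\hT_i\le b\}$ contains every $i$ with $u-h-2\eps<T_i\le u-2\eps$. Hence $\#H\ge C_1nh/2$ by \eqref{eq:count}. All $i\in H$ have $T_i>u-h-4\eps$, so Lemma \ref{lem:iso}(i) gives
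\[
\hat F_v(y)\le\frac1{\#H}\sum_{i\in H}Z_i\le F_u(y)+L(h+4\eps)+Ch.
\]
The other direction follows by reflection.
\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}
Throughout, $y=0$ and $Z_i=\one\{Y_i=0\}$. We start with a variant of the argument in \citet[Section 6]{DS}.

\begin{lem}\label{lem:mix}
Let $q$ be fixed and continuous with $q(0)=1/2$. Let $\phi_1,\dots,\phi_M$ vanish outside disjoint subsets of $[0,1/\log n]$, where $\max_k\|\phi_k\|_\infty\to0$ and $\log M/\log n\to1/3$. Suppose that $\max_k\sum_i\phi_k(T_i)^2\le\lambda(\log n)/6$ with high probability, for a constant $\lambda<1$. Then the total variation distance between the sample laws $\PP_q$ and $M^{-1}\sum_k\PP_{q+\phi_k}$ tends to zero.
\end{lem}
\begin{proof}
The covariates have the same law in all models, so we condition on covariates satisfying the stated bound. Under $\PP_q$, the likelihood ratios $\Lambda_k$ of $\PP_{q+\phi_k}$ are then independent with mean one. Fix $s\in(0,1)$ with $(1+s)\lambda<1$. Since $q(1-q)\to1/4$ uniformly on $[0,1/\log n]$, a second order expansion of each Bernoulli factor gives
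\[
\EE\Lambda_k^{1+s}\le\exp\Big\{(2+o(1))s(1+s)\sum_i\phi_k(T_i)^2\Big\}\le M^{s(1+s)\lambda+o(1)}.
\]
The inequality $\EE|\sum_kU_k|^{1+s}\le2\sum_k\EE|U_k|^{1+s}$ for independent centered variables \citep{vBE} yields
\[
\EE\Big|\frac1M\sum_k\Lambda_k-1\Big|^{1+s}\le2M^{-s}\big(1+M^{s(1+s)\lambda+o(1)}\big)\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
The upper bound is Theorem \ref{thm:upper}(a). Fix $\eta\in(0,1/4)$, let $h=(1-\eta)C_*\rho/L$, and put $\phi_k=L\psi_{kh}$ for $k\le M=\lfloor1/(h\log n)\rfloor$. By Lemma \ref{lem:R}, with high probability and uniformly in $k$,
\[
\sum_i\phi_k(T_i)^2=(1+o(1))nL^2C_1h^3/3=(1+o(1))(1-\eta)^3(\log n)/6.
\]
So Lemma \ref{lem:mix} applies. Let $E_n=B_n\cap\{\Delta_n(\delta_n)<(1-4\eta)Lh\}$. We show that $\PP_{q+\phi_k}(E_n)\to0$ along every sequence $k=k_n$. Then $\PP_q(E_n)\to0$, and the theorem follows because $\PP_q(B_n)\to1$ and $\eta$ is arbitrary.

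Put $c=q((k-1)h)$, $b=kh-\eps$ and $v=b-\eta h$. The function $q+\phi_k$ is non-increasing and equals $c$ on $((k-1)h,kh]$. So on $B_n$ we have $(q+\phi_k)(T_i)\ge c$ whenever $\hT_i\le b$. Center the $\xi_i$ under $q+\phi_k$. Lemmas \ref{lem:int} and \ref{lem:D} use neither (A2) nor $\PP(B_n)\to1$. Hence $D=o(h^2)$ on $B_n$, outside an event of vanishing probability.

For independent centered variables with variances at most $1/4$ and partial sums $U_j$, the inequality of \citet{HR} gives $\PP(\max_{j\ge j_0}|U_j|/j>\gamma)\le1/(2\gamma^2j_0)$. Apply it, given the covariates, to the $\xi_i$ with $T_i\le b$ in decreasing order of $T_i$, with $\gamma=\eta Lh$ and $j_0=nP_n(v,b]$. As $\gamma^2j_0$ has order $\log n$, with high probability
\[
|S(b,0)-S(t,0)|\le\eta Lh\,P_n(t,b]\qquad\text{for all }t\le v.
\]
By \eqref{eq:shrink}, \eqref{eq:count} and $\eps=o(h)$, we also have $\hat P_n(t,b]\ge(1-o(1))P_n(t,b]\ge C_1\eta h/2$ uniformly in $t\le v$. The average of the $Z_i$ with $t<\hT_i\le b$ is therefore at least
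\[
c-(1+o(1))\eta Lh-4D/(C_1\eta h)\ge c-2\eta Lh.
\]
By Lemma \ref{lem:iso}(ii), $\hat F_v(0)\ge c-2\eta Lh$. A point $x$ with $\theta(x)=v-\eps$ has $\hat\theta(x)\le v$ and $q(\theta(x))=c-(1-\eta)Lh+2L\eps$. The error at $x$, measured against $q$, is thus at least $(1-3\eta)Lh-2L\eps\ge(1-4\eta)Lh$, so $E_n$ does not occur.
\end{proof}

The remaining two proofs share some notation. Suppose that
\begin{equation}\label{eq:regime}
\omega\ge A\max(\rho,\eps)
\end{equation}
for a large constant $A\ge1$. Put $\bar p=\min(p,n\eps)$ and $s=\lfloor c_1\bar p\rfloor$ with $c_1=\min(1,C_1)/8$. Then $\bar p=n\omega^4/\eps\ge A^4\log n$ and $\eps\ge\omega^2\ge\rho^2$. For sufficiently large $A$ and $n$, and with $c_2=(C_1c_1/2)^{1/2}$,
\begin{equation}\label{eq:s}
400\log n\le s\le C_1n\eps/8,\qquad 4s+6\le p,\qquad \sqrt{C_1n\eps s}\ge c_2n\omega^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
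We give one construction for each term of $r_n$, all with $g_n$ the identity. For each $n$, use the third if \eqref{eq:regime} holds, and otherwise the one corresponding to the larger of $\rho$ and $\eps$. The selected term is at least $r_n/(A+2)$.

\medskip\noindent\emph{The term $\rho$.} Take $\hat\theta=\theta$, whose sublevel sets have VC dimension one. Let $q(u)=1/2-(L/2)[u]_{a_0}$, $h=(12C_1L^2)^{-1/3}\rho$, and
\[
\phi_k(u)=(L/2)\big(h-|u-(2k-1)h|\big)^+,\qquad k\le M=\lfloor1/(2h\log n)\rfloor.
\]
The functions $q$ and $q+\phi_k$ are non-increasing and $L$-Lipschitz. With high probability, $\sum_i\phi_k(T_i)^2\le C_1L^2nh^3=(\log n)/12$ for all $k$. Let $E$ be the event that $|\Psi-q|<Lh/4$ at all points $(2k-1)h$. The error is at least $Lh/4$ on $E^c$ in model $q$, and on $E$ in every model $q+\phi_k$. By Lemma \ref{lem:mix}, one of these events has probability at least $1/2-o(1)$ in its model.

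\medskip\noindent\emph{The term $\eps$.} Call the intervals $((k-1)\eps,k\eps]$, $k\in\mathbb Z$, \emph{bins}, and let $\operatorname{mid}(u)$ be the midpoint of the bin containing $u$. Take $\hat\theta(u,w)=\operatorname{mid}(u)$, again with VC dimension one, and $q(u)=1/2-L[u]_{a_0}$. The points $u=\eps/2$ and $u=\eps$ receive the same forecast, so one of them has error at least $L\eps/4$.

\medskip\noindent\emph{The term $\omega$.} Assume \eqref{eq:regime}. We construct an estimator that moves observations only between neighboring bins, and yet erases the shape of $q$ on a window of width proportional to $\omega$.

\emph{Step 1: The target sample.} Let $a>0$ be a small constant, fixed in Step 2, and take $A\ge3/a$. Let $M$ be the largest odd integer with $h:=M\eps\le a\omega$. Then $h\ge a\omega/3\ge\rho$. Consider the two models
\[
q_0(u)=1/2-(L/2)[u]_h,\qquad q_1(u)=1/2-L[u]_{h/2}.
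\]
They agree outside $G=(-h,h]$, and both have average $1/2$ over $G$. Put $T_i'=hW_i$ if $T_i\in G$, and $T_i'=T_i$ otherwise. Then $(T_i',Z_i)_{i=1}^n$ has the same law in both models.

For each bin boundary $t=k\eps$ with $|k|<M$, define
\[
f(t)=\sum_i\big(\one\{T_i\le t\}-\one\{T_i'\le t\}\big),\qquad f_1(t)=\sum_iZ_i\big(\one\{T_i\le t\}-\one\{T_i'\le t\}\big).
\]
These are the net numbers of observations, and of observations with $Z_i=1$, that must cross $t$ from left to right to reproduce the bin counts of $(T_i',Z_i)_i$. There are at most $n$ such boundaries. In model $q_j$ we have $\EE f(t)=0$ and
\[
|\EE f_1(t)|=nC_1\Big|\int_{-h}^t(q_j(u)-1/2)\diff u\Big|\le C_1Lnh^2.
\]
The summands are independent, bounded by one, and have variance at most $2C_1h$. Since $\log n\le nh^3$, Bernstein's inequality shows that with high probability
\begin{equation}\label{eq:flow}
|f(t)|\le m\quad\text{and}\quad|f_1(t)|\le m\quad\text{at all boundaries},\qquad m=K_1nh^2,
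\end{equation}
where $K_1$ depends only on $L$ and $C_1$.

For the analysis, write $Z_i=\one\{U_i\le q_j(T_i)\}$ with independent uniform variables $U_i$, and let $Z_i^0=\one\{U_i\le1/2\}$. The number of $i$ with $T_i\in G$ and $Z_i\ne Z_i^0$ is binomial with mean at most $C_1Lnh^2$. After enlarging $K_1$, it too is at most $m$ with high probability.

\emph{Step 2: Blocks available for exchange.} Let $\ell=\lfloor C_1n\eps/(8s)\rfloor\ge1$. By \eqref{eq:s}, $s\sqrt\ell\ge c_2n\omega^2/4$. We fix $a=a(L,C_1)$ so small that
\begin{equation}\label{eq:cap}
3m\le s\sqrt\ell/96.
\end{equation}
By \eqref{eq:count}, with high probability each of the half-bins $(t-\eps/2,t)$ and $(t,t+\eps/2)$ contains at least $C_1n\eps/4\ge2s\ell$ observations. Number the observations in each half-bin by distance from $t$. For $r\le s\ell$, pair the $r$th on the left with the $r$th on the right, and group the pairs into $s$ blocks of $\ell$ consecutive pairs. Let $d_j$ be the sum of the $Z_i$ on the left of block $j$ minus the sum on its right. Define $d_j^0$ likewise from the $Z_i^0$.

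Given the covariates, the $d_j^0$ are independent and symmetric, with second moment $\ell/2$ and fourth moment at most $3(\ell/2)^2$. The Paley--Zygmund inequality gives $\PP(d_j^0\ge\sqrt\ell/2)\ge1/24$. By Chernoff's bound, at least $s/48$ blocks have $d_j^0\ge\sqrt\ell/2$, and at least $s/48$ have $d_j^0\le-\sqrt\ell/2$, except with probability $2e^{-s/192}\le2n^{-2}$. Since $\sum_j|d_j-d_j^0|\le m$, \eqref{eq:cap} implies that with high probability the positive and negative parts satisfy
\begin{equation}\label{eq:supply}
\sum_jd_j^+\ge2m\quad\text{and}\quad\sum_jd_j^-\ge2m\quad\text{at all boundaries}.
\end{equation}

\emph{Step 3: The estimator.} If a half-bin has fewer than $2s\ell$ observations, if two $T_i$ coincide, or if \eqref{eq:flow} or \eqref{eq:supply} fails, put $\hat\theta(u,w)=\operatorname{mid}(u)$. Otherwise do the following at each boundary $t$.

First move the observations numbered $s\ell+1,\dots,s\ell+|f(t)|$ across $t$, from the left if $f(t)>0$ and from the right if $f(t)<0$. They exist because $m\le s\ell$. This transfers a net number $e$ of ones from left to right, with $|e|\le m$.

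Next, if $f_1(t)-e>0$, go through the blocks with $d_j>0$ in order and exchange the members of their pairs, one pair at a time. Each exchange changes the net transfer of ones by $-1$, $0$ or $1$, and completing all of them would add at least $2m\ge f_1(t)-e$. So we can stop when the total net transfer first equals $f_1(t)$. If $f_1(t)-e<0$, use the blocks with $d_j<0$ instead. Exchanges do not alter the net transfer of observations.

In each half-bin, the moved observations form at most $s+1$ runs of consecutive observations. For $u$ in the closed interval spanned by a run, let $\hat\theta(u,w)$ be the midpoint of the bin on the other side of $t$. Elsewhere let $\hat\theta(u,w)=\operatorname{mid}(u)$. Then $|\hat\theta-\theta|\le\eps$ everywhere. Each sublevel set of $\hat\theta$ is given by a union of at most $2s+3$ intervals in $u$. Such unions have VC dimension $4s+6\le p$, so (A4) and (A5) hold. The estimator uses only the data and is the same in both models.

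\emph{Step 4: Indistinguishability.} Moves at different boundaries involve disjoint half-bins. So with high probability, at every boundary, the numbers of observations and of ones assigned to its left equal those of $(T_i',Z_i)_i$. The multisets $\{(\hT_i,Z_i)\}$ and $\{(\operatorname{mid}(T_i'),Z_i)\}$ then coincide, and the second has the same law in both models. The construction does not depend on the labeling of the observations. Hence $(\hT_i,Z_i)_{i=1}^n$ is exchangeable, and is a uniformly random ordering of its multiset. Its laws under $q_0$ and $q_1$ therefore have total variation distance tending to zero.

Finally, $h/2$ is a bin midpoint because $M$ is odd, so $\hat\theta(h/2,w)=h/2$ always. Since $q_0(h/2)-q_1(h/2)=Lh/4$, every $\Psi$ has error at least $Lh/8\ge La\omega/24$ at this point with probability at least $1/2-o(1)$ in one of the two models.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:linear}]
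Let $q(u)=1/2$ for $u\ge0$ and $q(u)=1/2+L\min(|u|,a_0)$ for $u<0$. With $s$ as in \eqref{eq:s}, divide $(-1,1]$ into intervals $Q_1,\dots,Q_s$ of equal length, and put
\[
d_j=\sum_i(Z_i-\tfrac12)\one\{0<T_i\le\eps,\,W_i\in Q_j\},\qquad \hat\theta(u,w)=u-\eps\sum_{j:\,d_j>0}\one\{w\in Q_j\}.
\]
This estimator lies in a non-random vector space of dimension $s+1\le p-1$ and satisfies (A4) and (A5).

Let $\Sigma=\sum_jd_j^+$ and $\mu=C_1n\eps/s\ge1$. The variable $2d_j$ is symmetric, with second moment $\mu$ and fourth moment at most $\mu+3\mu^2\le4\mu^2$. H\"older's inequality gives $\EE|2d_j|\ge\sqrt\mu/2$, so $\EE\Sigma\ge\sqrt{C_1n\eps s}/8$. Deleting observation $i$ changes $\Sigma$ by at most $\one\{0<T_i\le\eps\}/2$, so the Efron--Stein inequality gives $\operatorname{Var}\Sigma\le C_1n\eps/4$. Since $s\to\infty$, Chebyshev's inequality and \eqref{eq:s} show that $\Sigma\ge c_2n\omega^2/16$ with high probability.

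Put $h=a\omega$ and $\gamma=Lh/2$ for a small constant $a>0$, and take $A\ge4/a$, so that $\eps\le h/4$. For $t\le-\eps$, the set $\{i:t<\hT_i\le0\}$ has two parts. One consists of the shifted observations with $0<T_i\le\eps$, whose values $Z_i-1/2$ sum to $\Sigma$. The other is $H_t=\{i:T_i\le0,\ \hT_i>t\}$. Given the covariates and the responses with $T_i>0$, there are at most $n$ nonempty sets $H_t$, and they are fixed. Hoeffding's inequality shows that with high probability, for all $t\le-\eps$,
\[
\sum_{i\in H_t}\xi_i(0)\ge-\sqrt{\#H_t\log n}\ge-\gamma\,\#H_t-\frac{\log n}{4\gamma}.
\]
Now $q(T_i)-1/2-2\gamma$ is nonnegative if $T_i\le-h$ and at least $-2\gamma$ otherwise. With high probability at most $3C_1nh$ of the $T_i$ lie in $(-h,\eps]$. Using $\log n\le n\omega^3/A^3$, we obtain for all $t\le-\eps$
\[
\sum_{t<\hT_i\le0}(Z_i-\tfrac12-\gamma)\ge\Sigma-6C_1\gamma nh-\frac{\log n}{4\gamma}\ge n\omega^2\Big(\frac{c_2}{16}-3C_1La^2-\frac1{2LaA^3}\Big).
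\]
This is positive if we choose first $a$ small and then $A$ large. Lemma \ref{lem:iso}(ii) gives $\hat F_{-\eps}(0)\ge1/2+\gamma$. A point $x$ with $\theta(x)=-\eps$ has $\hat\theta(x)\le-\eps$, so its error is at least $\gamma-L\eps\ge La\omega/4$.
\end{proof}

\end{document}
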